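# Optimal Simultaneous Confidence Bounds over Data-Dependent Subset Families via Undetectable Splitting

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider simultaneous confidence bounds for aggregated effects of $m$ independent tests when the family of candidate subsets is itself computed from the data. Protecting every subset leaves a margin on the average effect that does not shrink as more tests are pooled. We determine exactly when this margin can be made to vanish.

For every regular model whose empirical Bayes posterior mean is identified, and every small fixed $\delta$, the minimax probability of missing one of $M$ aggregated effects by more than $\delta m$ has exact order $\min\{1,\log(Mm)/\sqrt m\}$. In every other regular model, a single subset defeats all procedures. Vanishing margins are therefore attainable if and only if identification holds and $\log M=o(\sqrt m)$.

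The parameters are arbitrary fixed values, and the family may be any known function of the full, unperturbed data. The optimal order is attained by a recentering algorithm that solves fewer than $\sqrt m$ subset optimization problems.

## 1. Introduction

Subgroup experiments, screening studies and benchmark comparisons produce many noisy, independent estimates. Analysts rank or cluster them, inspect the resulting groups, and report the total effect of a group that looks promising. They pool tests in the hope that an average over many is more accurately known than any single effect.

Selection can cancel this benefit. The SubsetMaxT method of Xu et al. (2026) restores validity by calibrating the largest normalized subset sum over a fixed downward-closed family. Suppose that the standard errors all equal $\sigma$ and the family contains a set of size $k$. The positive noise coordinates in that set alone give a maximum of about $\sqrt{k/\pi}$. The margin for the set's average effect is then at least about $\sigma/\sqrt\pi$, however large $k$ is.

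An analyst seldom chooses among all subsets, though. A ranking offers $m$ prefixes, and a clustering into $r$ groups offers $2^r$ unions. Such families are comparatively small, but they depend on the data, so fixed-family calibration does not apply. We ask when the average effects of their large members can be estimated consistently, given that the procedure generating the family is known but otherwise arbitrary.

The answer has the same form in every regular model. Let $\alpha^*(m,M,\delta)$ be the minimax noncoverage probability of simultaneous intervals of half-width $\delta m$, for the worst data-dependent family of $M$ subsets. If the model satisfies the identification condition of empirical Bayes, then for small fixed $\delta$,

$$\alpha^*(m,M,\delta)\asymp\min\left\{1,\frac{\log(Mm)}{\sqrt m}\right\}\qquad\text{uniformly in }M\ge1. \tag{1}$$

If it does not, noncoverage is asymptotically at least $1/2$ even when $M=1$. By comparison, a fixed family in an identified model has noncoverage at most $2Me^{-cm}$.

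The upper bound uses an idea that we call undetectable splitting. One can extract a holdout sample from $o(\sqrt m)$ tests and conceal the extraction so well that the law of the data barely changes. Corrections computed from this holdout improve an estimator by more than the concealment harms it, unless the estimator already covers. Iterating gives coverage for the family computed from the original data.

**Contributions.** We (i) give a general reduction that turns an undetectable split into simultaneous bounds for unrandomized selection; (ii) construct such splits in every identified regular model, including Gaussian tests with unknown unequal variances; and (iii) prove matching lower bounds, which establish (1) and characterize when vanishing margins are possible.

## 2. Related Work

Simultaneous methods protect a fixed family of targets (Berk et al., 2013; Xu et al., 2026), and Zrnic and Fithian (2024) restrict the correction to targets that could plausibly have been selected. Conditional methods use the selection event (Lee et al., 2016) and can have infinite expected length (Kivaranovic & Leeb, 2021). Randomized methods give the selection step a noisy version of the data (Tian & Taylor, 2018; Rasines & Young, 2023; Leiner et al., 2025; Banerjee, 2026). We borrow their Gaussian split, but use it only inside the estimator. Oliveira et al. (2024) also use that split internally, to estimate the risk of a black-box estimator at a raised noise level.

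Empirical Bayes corrects selection bias by modeling the parameters as draws from a common distribution (Robbins, 1956; Efron, 2011). Zhang (2005) studies the estimation of selected sums in that setting. For fixed parameters, Liang and Han (2025) sharply compare permutation mixtures with their independent counterparts. Our results require neither a prior nor permutation symmetry.

Our update and its squared-error analysis come from boosting and multicalibration (Trevisan et al., 2009; Hébert-Johnson et al., 2018). Concealing a small amount of artificial data is the idea behind sample amplification (Axelrod et al., 2020). We combine the two so that no external validation sample is needed.

The lower bound uses random coding and second-order channel asymptotics (Strassen, 1962; Polyanskiy et al., 2010). Elder (2016) used codes to obstruct Bayesian adaptive data analysis. A related square-root fluctuation underlies the sharp Gaussian posterior covariance bounds in arXiv:2612.37978.

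## 3. Simultaneous Inference over Data-Dependent Families

Test $i\in\{1,\dots,m\}$ produces an observation $Y_i$ with law $P_{\omega_i}$ and density $p_{\omega_i}$ relative to a common $\sigma$-finite measure. The tests are independent, and $Y_i$ may be an entire per-test sample. The parameters $\omega_i\in\Omega$ are fixed and unknown. The effect of test $i$ is $\theta_i=g(\omega_i)$, and we write $\theta_S=\sum_{i\in S}\theta_i$.

We call the model **regular** if:

- $\Omega$ is a compact metric space;
- $g:\Omega\to[0,1]$ is continuous and nonconstant;
- for each $y$, the density $p_\omega(y)$ is positive and continuous in $\omega$.

The range $[0,1]$ only fixes the units. We call the model **identified** if, for all probability measures $G,G'$ on $\Omega$,

$$\int p_\omega\,dG=\int p_\omega\,dG'\ \text{ a.e.}\quad\Longrightarrow\quad\int g(\omega)p_\omega\,dG=\int g(\omega)p_\omega\,dG'\ \text{ a.e.} \tag{2}$$

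This says that, under a hypothetical prior, the marginal law of one test would determine the posterior mean of its effect.

A **data-dependent family** of size $M$ is a list of measurable subset-valued maps $\mathcal A(y)=(S_1(y),\dots,S_M(y))$. The maps are fixed in advance and known to the inference procedure. The analyst may choose among the realized subsets in any way. Define

$$\alpha^*(m,M,\delta)=\sup_{\mathcal A}\ \inf_{\hat\tau}\ \sup_{\boldsymbol\omega\in\Omega^m}\mathbb P_{\boldsymbol\omega}\left(\max_{j\le M}\left|\hat\tau_j-\theta_{S_j(Y)}\right|>\delta m\right),$$

where the infimum runs over all possibly randomized estimators. For a subset containing a fraction $f$ of the tests, half-width $\delta m$ corresponds to a margin of $\delta/f$ on the average effect.

### 3.1. Recentering by Undetectable Splitting

We state the algorithm for a general target $\mu\in\mathbb R^m$. It has three ingredients, all measurable and free of unknown parameters:

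- a finite nonempty set $\mathcal U(y)$ of directions with Euclidean norm at most one;
- a nonempty closed convex set $\mathcal C(y)$ of diameter at most $D$, with projection $\Pi_{\mathcal C(y)}$;
- a **split** $K$, which is a Markov kernel taking a dataset $y$ to a substitute dataset $\tilde Y$ and a holdout estimate $H\in\mathbb R^m$.

In our applications the directions are rescaled indicators of the sets in $\mathcal A(y)$.

---

**Algorithm 1** SplitRecenter

---

**input** Data $Y$, ingredients $\mathcal U,\mathcal C,K$, step size $\gamma$, tolerance $\eta$.

1. Draw $n$ uniformly from $\{0,\dots,\lceil1/\eta\rceil-1\}$ and set $Y^0=Y$.
2. For $j=1,\dots,n$, draw $(Y^j,H^j)\sim K(Y^{j-1})$.
3. Set $w=\Pi_{\mathcal C(Y^n)}(0)$.
4. For $j=n,\dots,1$:
   - Find $u$ maximizing $\langle u,H^j-w\rangle$ over $\mathcal U(Y^j)\cup(-\mathcal U(Y^j))$.
   - If the maximum exceeds $2\gamma$, replace $w$ by $w+\gamma u$.
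   - Replace $w$ by $\Pi_{\mathcal C(Y^{j-1})}(w)$.
5. Output $w$.

---

The output is one vector of recentered effects, which serves every subset in the family.

## 4. Undetectable Splits

### 4.1. Reduction to a Single Split

Although the algorithm applies the split many times, only one application needs to be analyzed.

**Theorem 4.1** (From a split to coverage). *Let $0<\gamma\le D$ and $\eta>0$, and draw $(\tilde Y,H)\sim K(Y)$. Suppose that, under the true law of $Y$:*

1. *the laws of $\tilde Y$ and $Y$ are within total variation distance $\eta$;*
2. *$\mathbb P\big(\max_{u\in\mathcal U(\tilde Y)}|\langle u,H-\mu\rangle|>\gamma\big)\le\eta$;*
3. *$\mathbb P(\mu\notin\mathcal C(Y))\le\eta$.*

*Then the output of Algorithm 1 satisfies*

$$\mathbb P\left(\max_{u\in\mathcal U(Y)}|\langle u,w-\mu\rangle|>3\gamma\right)\le\frac{6\eta D^2}{\gamma^2}.$$

Condition 2 concerns directions chosen from the substitute data, whereas the conclusion concerns directions chosen from the real data. Each extra level of the algorithm costs $O(\eta D^2)$ in truncated squared error and gains $\gamma^2$ times the current noncoverage probability. Since the error cannot become negative, noncoverage must be small on average over the levels. Appendix A gives the proof.

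### 4.2. Gaussian Case

With known variances the split is explicit, and the effects need not be bounded.

**Corollary 4.2** (Gaussian tests). *Let $Y_i\sim N(\theta_i,\sigma_i^2)$ with known $\sigma_i>0$. Let $\mathcal A$ be any data-dependent family of size $M$, let $\alpha\in(0,1)$, and suppose that*

$$c_*:=14\,m^{3/8}\left(\frac{\log(2Mm)}{\alpha}\right)^{1/4}\le\sqrt m.$$

*Algorithm 1 yields estimates $\check\theta_i$ such that, for every $\boldsymbol\theta\in\mathbb R^m$, with probability at least $1-\alpha$,*

$$\left|\sum_{i\in S}\check\theta_i-\theta_S\right|\le c_*\sqrt{\sum_{i\in S}\sigma_i^2}\qquad\text{for all }S\in\mathcal A(Y).$$

For fixed $\alpha$, this critical value is $o(\sqrt m)$ whenever $\log M=o(\sqrt m)$. Step 4 here maximizes the same normalized subset sum as SubsetMaxT, applied to residuals. The proof is in Appendix B.

### 4.3. General Case

A general model need not admit a split into independent parts. We instead overwrite a few observations with artificial ones, drawn from a density that is plausible under every parameter:

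$$\nu(y)=\frac1z\min_{\omega\in\Omega}p_\omega(y),\qquad z=\int\min_{\omega\in\Omega}p_\omega\in(0,1].$$

The overwritten observations form the holdout. Identification supplies the weights that make it nearly unbiased.

**Proposition 4.3** (Holdout weights). *In an identified regular model, for every $\varepsilon>0$ there is a bounded measurable function $k$ such that*

$$\sup_{\omega\in\Omega}\int\left|\nu(y)\,\mathbb E_{Y'\sim P_\omega}k(y,Y')-g(\omega)p_\omega(y)\right|dy\le\varepsilon.$$

The proof, in Appendix C, is a duality argument. Given $t\in(0,1)$, independently draw $B_i\sim\mathrm{Bernoulli}(t)$ and $\xi_i\sim\nu$, and set

$$(\tilde Y_i,H_i)=\begin{cases}\big(\xi_i,\ k(\xi_i,Y_i)/t\big),&B_i=1,\\ (Y_i,\ 0),&B_i=0.\end{cases} \tag{3}$$

This split changes the law of the data by $O(t\sqrt m)$. Its roughly $mt$ holdout observations can validate $e^{cmt}$ subsets. Balancing the two gives (1).

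## 5. Finite-Sample Coverage Guarantees and Their Optimality

Our main result consists of the next two theorems.

**Theorem 5.1** (Finite-sample coverage). *Fix an identified regular model and $\delta\in(0,1)$. There is a constant $C$, depending only on the model and $\delta$, with the following property. For every $m\ge2$ and every data-dependent family of size $M$, Algorithm 1 can be tuned so that*

$$\sup_{\boldsymbol\omega\in\Omega^m}\mathbb P_{\boldsymbol\omega}\left(\max_{S\in\mathcal A(Y)}\left|\sum_{i\in S}w_i-\theta_S\right|>\delta m\right)\le C\,\frac{\log(Mm)}{\sqrt m}.$$

*It performs the maximization in Step 4 fewer than $\sqrt m$ times.*

**Theorem 5.2** (Optimality). *For every regular model there is $\delta_0>0$ such that the following holds for $0<\delta\le\delta_0$.*

*(a) If the model is identified, there is $V>0$, depending only on the model, such that*

$$\alpha^*(m,M,\delta)\ge(1-o(1))\left[2\Phi\left(\frac{\log(Mm)}{10\sqrt{Vm}}\right)-1\right]$$

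*as $m\to\infty$, uniformly in $M\ge1$. Here $\Phi$ is the standard normal distribution function.*

*(b) If the model is not identified, then $\liminf_{m\to\infty}\alpha^*(m,1,\delta)\ge1/2$.*

The proofs are in Appendices D and E. Together the theorems give (1), including the factor $\log m$ when $M=1$.

For part (a), we encode a message in the effects, at a rate near the mutual information of one test. The family lists the supports of plausible codewords, so accurate aggregated effects would reveal which one is true. There is a window of log-likelihoods, of length proportional to $\log(Mm)$, in which the true word can be listed but cannot be recognized. The log-likelihood fluctuates on the scale $\sqrt m$, and the ratio of these two quantities is the unavoidable noncoverage.

**Corollary 5.3** (Sharp threshold). *Fix a regular model, $\alpha\in(0,1/2)$, and family sizes $M_m$. There is a sequence $\delta_m\to0$ with $\alpha^*(m,M_m,\delta_m)\le\alpha$ for all large $m$ if and only if the model is identified and $\log M_m=o(\sqrt m)$.*

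The proof is in Appendix F. The corollary also allows the selection rule to be chosen after seeing the data. Fix a language for describing rules and take the family of all rules with descriptions of at most $b_m=o(\sqrt m)$ bits. A single vector $w$ then corrects the selection bias of all of them, up to $o(m)$.

The positivity assumption on the densities cannot simply be dropped.

**Proposition 5.4** (Role of common support). *There is an identified model with three parameter values, satisfying every regularity condition except positivity, for which $\liminf_m\alpha^*(m,1,\delta)\ge1/(2e)$ whenever $\delta<1/12$.*

Appendix G gives the construction.

## 6. Examples and Scope

In each example the parameter set is compact and the effect is rescaled to $[0,1]$.

**Unknown unequal variances.** Let each test consist of $n\ge2$ Gaussian observations with unknown mean and variance, the variance being bounded away from zero. A difference of mixture densities is the Laplace transform of a compactly supported signed measure, evaluated at $(\sum_\ell x_\ell,\sum_\ell x_\ell^2)$. The range of this statistic has nonempty interior, so by analyticity the mixture determines the mixing measure. Hence (1) holds with $n$ fixed, even when selection uses the estimated standard errors.

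**Known non-Gaussian noise.** Let $p_\omega(y)=p(y-\omega)$ for a positive continuous density $p$. Its characteristic function is nonzero near the origin, and that of a compactly supported mixing measure is entire. The model is therefore identified. This includes Student and Cauchy noise.

**Counts.** Poisson rates bounded away from zero satisfy (2), by Robbins's identity $\omega p_\omega(y)=(y+1)p_\omega(y+1)$. Binomial tests with a fixed number $n$ of trials do not, when the success probability ranges over a nondegenerate interval in $(0,1)$. Two priors can share their first $n$ moments and differ in the next. The subset of tests in which every trial succeeded then already rules out vanishing margins.

**Limitations.** The order in (1) is sharp in $m$ and $M$ for fixed $\delta$. We have not determined the optimal dependence on $\delta$, so we do not claim that the width in Corollary 4.2 is optimal. Its constant is too large to improve on SubsetMaxT at practical values of $m$, and we report no experiments. The general weights in Proposition 4.3 come from an existence argument.

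## Impact Statement

This work is theoretical. Its guarantees require the procedure that generates the family, or a sufficiently small class containing it, to be fixed in advance. Applying them to an undocumented search could overstate the evidence.

## A. Proof of Theorem 4.1

Let $W_n(y)$ be the random output on input $y$ when the depth is $n$. It always belongs to $\mathcal C(y)$. To generate $W_{n+1}(Y)$, draw $(\tilde Y,H)\sim K(Y)$, generate $w=W_n(\tilde Y)$ with fresh randomness, and perform one pass of Step 4.

Define

$$L(w)=\min\{\|w-\mu\|^2,D^2\},\qquad \Delta(y,w)=\max_{u\in\mathcal U(y)}|\langle u,w-\mu\rangle|,$$

$$\Psi(y,w)=L(w)-\gamma^2\mathbf 1\{\Delta(y,w)>3\gamma\}.$$

If $\Delta(y,w)>3\gamma$, then $\|w-\mu\|>3\gamma$. Since $\gamma\le D$, it follows that $0\le\Psi\le D^2$.

Let $\mathcal G$ be the event that $\mu\in\mathcal C(Y)\cap\mathcal C(\tilde Y)$ and that $|\langle u,H-\mu\rangle|\le\gamma$ for all $u\in\mathcal U(\tilde Y)$. Conditions 1 and 3 give $\mathbb P(\mu\notin\mathcal C(\tilde Y))\le2\eta$. Hence $\mathbb P(\mathcal G^c)\le4\eta$.

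On $\mathcal G$, both $w$ and $\mu$ lie in $\mathcal C(\tilde Y)$, so $L(w)=\|w-\mu\|^2$. If an update in direction $u$ occurs, then $\langle u,\mu-w\rangle>\gamma$, and therefore

$$\|w+\gamma u-\mu\|^2\le\|w-\mu\|^2-2\gamma^2+\gamma^2=L(w)-\gamma^2.$$

If $\Delta(\tilde Y,w)>3\gamma$, the maximum in Step 4 exceeds $2\gamma$, so an update does occur. Projection onto $\mathcal C(Y)$ cannot increase the distance to $\mu$. Bounding the loss by $D^2$ off $\mathcal G$, we obtain

$$L(W_{n+1}(Y))\le\Psi(\tilde Y,W_n(\tilde Y))+D^2\mathbf 1_{\mathcal G^c}. \tag{4}$$

The pairs $(\tilde Y,W_n(\tilde Y))$ and $(Y,W_n(Y))$ arise by applying the same kernel to $\tilde Y$ and $Y$. Their laws are thus within total variation distance $\eta$. Put

$$R_n=\mathbb EL(W_n(Y)),\qquad a_n=\mathbb P\big(\Delta(Y,W_n(Y))>3\gamma\big).$$

Taking expectations in (4) gives

$$R_{n+1}\le R_n-\gamma^2a_n+5\eta D^2.$$

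Sum over $0\le n<N=\lceil1/\eta\rceil$ and use $R_0\le D^2$ and $R_N\ge0$:

$$\frac1N\sum_{n<N}a_n\le\frac{D^2}{\gamma^2}\left(\frac1N+5\eta\right)\le\frac{6\eta D^2}{\gamma^2}.$$

The left side is the noncoverage probability of Algorithm 1. $\square$

## B. Proof of Corollary 4.2

Work with $X_i=Y_i/\sigma_i$ and $\mu_i=\theta_i/\sigma_i$. Assign to a nonempty set $S$ the unit vector with coordinates $\sigma_i\mathbf 1\{i\in S\}/(\sum_{j\in S}\sigma_j^2)^{1/2}$, and to the empty set the zero vector. Let $\mathcal C(x)$ be the ball of radius $2\sqrt m$ about $x$, so that $D=4\sqrt m$. Set

$$\Lambda=\log(2Mm),\qquad\gamma=\frac{c_*}3,\qquad\eta=\frac{4\sqrt m\,\Lambda}{\gamma^2},\qquad t=\frac\eta{\sqrt m}.$$

Then $6\eta D^2/\gamma^2=31104\,\alpha/14^4<\alpha$. Since $\gamma\le D$, this also gives $t\le\eta<1$. The assumption $c_*\le\sqrt m$ gives $\eta\ge1/m$.

With $\xi\sim N(0,I_m)$, use the split

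$$\tilde X=X+\sqrt t\,\xi,\qquad H=X-\xi/\sqrt t.$$

The Kullback–Leibler divergence of the law of $\tilde X$ from that of $X$ is $\frac m2(t-\log(1+t))\le mt^2/4$. Pinsker's inequality gives Condition 1.

The vectors $\tilde X$ and $H$ are jointly Gaussian and uncorrelated, hence independent. Also $H\sim N(\mu,(1+1/t)I_m)$ and $1+1/t\le2/t$. The probability in Condition 2 is thus at most $2Me^{-t\gamma^2/4}=1/m$.

Finally, Gaussian concentration gives $\mathbb P(\|X-\mu\|>2\sqrt m)\le e^{-m/2}\le1/m$, which is Condition 3. Apply Theorem 4.1 and set $\check\theta_i=\sigma_iw_i$. $\square$

## C. Proof of Proposition 4.3

The function $\min_\omega p_\omega$ is positive by compactness. It is measurable because it equals an infimum over a countable dense subset of $\Omega$.

By Scheffé's lemma, $\omega\mapsto p_\omega$ is continuous in $L^1$. The functions $f_\omega=g(\omega)p_\omega/\nu$ therefore form a compact subset of $L^1(\nu)$. Choose finitely many simple functions that approximate every $f_\omega$ within $\varepsilon/4$. Let $A_1,\dots,A_L$ be the non-null cells of the partition they generate. Conditional expectation onto this partition is an $L^1(\nu)$ contraction that fixes these simple functions. Hence, for every $\omega$,

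$$\left\|f_\omega-\sum_{l=1}^L\frac{g(\omega)P_\omega(A_l)}{\nu(A_l)}\mathbf 1_{A_l}\right\|_{L^1(\nu)}\le\frac\varepsilon2. \tag{5}$$

Let $\mathcal V\subset C(\Omega)$ be the linear space of functions $\omega\mapsto\mathbb E_\omega\varphi(Y')$ with $\varphi$ bounded and measurable. A finite signed measure that annihilates $\mathcal V$ has total mass zero. If it is nonzero, it is therefore a multiple of $G-G'$ for two probability measures with the same mixture law. By (2), it also annihilates each function $\omega\mapsto g(\omega)P_\omega(A_l)$.

The Hahn–Banach and Riesz representation theorems now place these functions in the uniform closure of $\mathcal V$. Choose bounded $\varphi_l$ with

$$\sup_\omega\left|\mathbb E_\omega\varphi_l(Y')-g(\omega)P_\omega(A_l)\right|\le\frac{\varepsilon}{2L},$$

and define $k(y,y')=\sum_l\mathbf 1_{A_l}(y)\varphi_l(y')/\nu(A_l)$. The claim follows from (5) and the triangle inequality. $\square$

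The bounded statistic $\int k(y,Y_i)\nu(y)\,dy$ has bias at most $\varepsilon$ for $\theta_i$. With $\varepsilon=\delta/2$, Hoeffding's inequality gives the fixed-family bound quoted in Section 1.

## D. Proof of Theorem 5.1

We apply Theorem 4.1 with

$$\mu=\boldsymbol\theta,\quad\mathcal U(y)=\{\mathbf 1_S/\sqrt m:S\in\mathcal A(y)\},\quad\mathcal C(y)=[0,1]^m,\quad D=\sqrt m,\quad\gamma=\frac{\delta\sqrt m}3.$$

Condition 3 is automatic. Take $k$ from Proposition 4.3 with $\varepsilon=\delta/24$, and let $\kappa\ge1$ bound $|k|$. Use the split (3) with $t\le\delta/48$.

**The substitute data.** Write $p_i=p_{\omega_i}$. Then $\tilde Y_i$ has density $\tilde p_i=(1-t)p_i+t\nu$, and both $p_i$ and $\tilde p_i$ are at least $z\nu$. Thus

$$\mathrm{KL}(\tilde p_i\|p_i)\le t^2\int\frac{(\nu-p_i)^2}{p_i}\le t^2\int\frac{\nu^2}{p_i}\le\frac{t^2}z.$$

By independence and Pinsker's inequality, the distance in Condition 1 is at most $t\sqrt{m/(2z)}$.

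**Bias of the holdout.** Given $\tilde Y$, the $H_i$ are independent, with means

$$h_i=\frac{\nu(\tilde Y_i)}{\tilde p_i(\tilde Y_i)}\int k(\tilde Y_i,y')p_i(y')\,dy'.$$

The variables $h_i$ are independent and satisfy $|h_i|\le\kappa/z$. By Proposition 4.3,

$$\mathbb E|h_i-\theta_i|\le\varepsilon+\int|p_i-\tilde p_i|\le\varepsilon+2t\le\frac\delta{12}.$$

Hoeffding's inequality therefore gives a constant $c_1>0$ with

$$\mathbb P\left(\sum_i|h_i-\theta_i|>\frac{\delta m}6\right)\le e^{-c_1m}. \tag{6}$$

**Fluctuation of the holdout.** We have $\mathbb P(B_i=1\mid\tilde Y)=t\nu(\tilde Y_i)/\tilde p_i(\tilde Y_i)\le t/z$. Consequently,

$$\mathrm{Var}(H_i\mid\tilde Y)\le\frac{\kappa^2}{zt},\qquad|H_i-h_i|\le\frac{2\kappa}t.$$

Given $\tilde Y$, the sets in $\mathcal A(\tilde Y)$ are fixed. For each such set $S$, Bernstein's inequality gives

$$\mathbb P\left(\Big|\sum_{i\in S}(H_i-h_i)\Big|>\frac{\delta m}6\ \Big|\ \tilde Y\right)\le2\exp\left(-\frac{mt\,\delta^2/36}{2\kappa^2/z+2\kappa\delta/9}\right). \tag{7}$$

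By (6), (7) and a union bound, the probability in Condition 2 is at most $3Me^{-cmt}$, where $c>0$ depends only on the model and $\delta$.

**Choice of $t$.** Take

$$t=\frac{\log(3M\sqrt m)}{cm},\qquad\eta=\max\left\{\frac1{\sqrt m},\ t\sqrt{\frac m{2z}}\right\}.$$

If this $t$ exceeds $\delta/48$, the asserted bound exceeds one for a suitable $C$, and any tuning with $\eta=1$ suffices. Otherwise all three conditions hold, and Theorem 4.1 bounds noncoverage by

$$\frac{54\eta}{\delta^2}\le C\,\frac{\log(Mm)}{\sqrt m}.$$

The depth is at most $\lceil1/\eta\rceil-1<\sqrt m$. $\square$

## E. Proof of Theorem 5.2

We use the Kolmogorov–Rogozin inequality (Rogozin, 1961). If $X_1,\dots,X_m$ are independent and $Q(X,h)=\sup_x\mathbb P(x\le X\le x+h)$, then, with a universal constant $C$,

$$Q\Big(\sum_iX_i,h\Big)\le C\Big(\sum_i\big(1-Q(X_i,h)\big)\Big)^{-1/2}.$$

### E.1. Identified Models

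Below, $c,C>0$ denote constants depending only on the model, and $m$ is large.

Choose two parameter values with effects $g_0<g_1$ and densities $p_0,p_1$. These densities define different laws, by (2) applied to point masses. A binary word $x\in\{0,1\}^m$ assigns one of the two values to each test, and $|x|$ denotes its number of ones. With $\bar p=(p_0+p_1)/2$, put

$$\imath(x,y)=\sum_{i=1}^m\log\frac{p_{x_i}(y_i)}{\bar p(y_i)}.$$

Consider one summand $Z$ when $x_i$ is uniform and $Y_i\sim p_{x_i}$. Positivity gives $Z<\log2$ and $\mathbb Ee^{-Z}=1$, so $Z$ has all moments. Its mean $I$ is a mutual information and lies in $(0,\log2)$. Its variance $V$ is positive, since otherwise $\mathbb Ee^{-Z}=e^{-I}<1$.

Choose $\rho\in(0,1/8)$ with $\log2-h_2(4\rho)>I$, where $h_2$ is binary entropy in nats. Set $\delta_0=(g_1-g_0)\rho/2$.

It suffices to treat $\log M\le m^{3/4}$, because $\alpha^*$ is nondecreasing in $M$ and the asserted bound at $M=\lfloor e^{m^{3/4}}\rfloor$ tends to one. Put

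$$\ell=\tfrac15\log(Mm),\qquad N=\lceil e^{mI+3\ell/2}\rceil.$$

Uniformly in this range, $\ell\to\infty$ and $\ell=o(m)$.

**The family.** Draw a codebook of $N$ independent uniform words $x^1,\dots,x^N$. Call $j$ a *candidate* at $y$ if

$$|\imath(x^j,y)-mI|\le\ell/2\qquad\text{and}\qquad|x^j|\ge(1/2-\rho)m.$$

If there are at most $M$ candidates, call all of them *listed*. Otherwise list none. The family consists of the supports of the listed words, padded with empty sets.

Fix $a>\alpha^*(m,M,\delta)$. For each codebook, choose a procedure whose noncoverage for this family is at most $a$ at every parameter.

Consider two experiments. Under $\mathsf P$, the true word is $x^*=x^J$ for an independent uniform index $J$. Under $\mathsf Q$, it is a uniform word independent of the codebook. In both, $Y_i\sim p_{x_i^*}$ independently, and noncoverage has probability at most $a$.

**Coverage recognizes the true word.** Let $\mathcal S$ be the event that $|x^*|\le(1/2+\rho)m$ and every false codeword has Hamming distance greater than $4\rho m$ from $x^*$. Here the false indices are $j\ne J$ under $\mathsf P$, and all indices under $\mathsf Q$. In either experiment, $\mathcal S^c$ has probability at most

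$$e^{-2\rho^2m}+Ne^{-m(\log2-h_2(4\rho))}\le e^{-cm}.$$

On $\mathcal S$, a false listed word has more than $\rho m$ coordinates with $x_i^j=1$ and $x_i^*=0$. Otherwise the two weight constraints would allow at most $3\rho m$ disagreements of the opposite kind, and hence a total distance of at most $4\rho m$. The aggregated effect on its support is therefore less than $g_1|x^j|-2\delta m$. For the true word it equals $g_1|x^*|$.

Say that a listed index $j$ is *accepted* if the estimate for its support is at least $g_1|x^j|-\delta m$. Let $\hat J$ be the accepted index when there is exactly one, and let $\hat J=0$ otherwise. When coverage and $\mathcal S$ both hold, every false index is rejected and a listed true index is accepted. Thus

$$\mathsf Q(\hat J\ne0)\le a+e^{-cm},\qquad\mathsf P(\hat J=J)\ge\mathsf P(J\text{ listed})-a-e^{-cm}. \tag{8}$$

**Change of measure.** Under $\mathsf Q$, the data have density $\bar p^{\otimes m}$ and are independent of the codebook. Every listed word has $\imath\le mI+\ell/2$, so

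$$\mathsf P(\hat J=J)=\frac1N\sum_{j=1}^N\mathbb E_{\mathsf Q}\left[e^{\imath(x^j,Y)}\mathbf 1\{\hat J=j\}\right]\le e^{-\ell}\,\mathsf Q(\hat J\ne0).$$

Combining this with (8) yields

$$(1+e^{-\ell})(a+e^{-cm})\ge\mathsf P(J\text{ listed}). \tag{9}$$

**The list rarely overflows.** Choose $\lambda\in(0,1)$ so that

$$A=\{y:\lambda\le|\log(p_1(y)/p_0(y))|\le1/\lambda\}$$

has $\bar p$-probability $q>0$. Call $y$ *typical* if at least $qm/2$ of its coordinates lie in $A$. Averaged over the codebook, $Y$ has density $\bar p^{\otimes m}$ under $\mathsf P$, so it is typical with probability at least $1-e^{-cm}$.

For fixed $y$, the weights $\pi_y(x)=2^{-m}e^{\imath(x,y)}$ define a product probability measure on words. If $y_i\in A$, then under $\pi_y$ the $i$-th summand of $\imath(x,y)$ takes two values at least $\lambda$ apart. Each value has probability at least $(1+e^{1/\lambda})^{-1}$. For typical $y$, the Kolmogorov–Rogozin inequality with $h=\lambda/2$ thus shows that $\imath(x,y)$ lies in any given unit interval with $\pi_y$-probability at most $C/\sqrt m$.

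Write $s=mI-\ell/2$. Summing over unit intervals, the probability that a uniform word is a candidate at a typical $y$ is at most

$$\mathbb E_{\pi_y}\left[e^{-\imath(x,y)}\mathbf 1\{\imath(x,y)\ge s\}\right]\le\frac C{\sqrt m}\sum_{r\ge0}e^{-s-r}\le\frac{Ce^{-s}}{\sqrt m}.$$

Given $(J,x^J,Y)$, the other words remain independent and uniform. When $Y$ is typical, the conditional expected number of false candidates is therefore at most

$$\frac{Ce^{2\ell}}{\sqrt m}=CM^{2/5}m^{-1/10}.$$

By Markov's inequality, the conditional probability of $M$ or more false candidates is at most $Cm^{-1/10}$.

**Conclusion.** The true word satisfies the weight constraint except with probability $e^{-cm}$. The Berry–Esseen theorem applied to $\imath(x^J,Y)$ now gives

$$\mathsf P(J\text{ listed})\ge(1-Cm^{-1/10})\left[2\Phi\left(\frac{\ell}{2\sqrt{Vm}}\right)-1-\frac C{\sqrt m}\right].$$

The quantity $2\Phi(\ell/(2\sqrt{Vm}))-1$ is at least $c\log m/\sqrt m$, so all additive errors are of smaller order, uniformly in $M$. Substitute into (9) and let $a$ decrease to $\alpha^*(m,M,\delta)$. This proves (a).

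### E.2. Unidentified Models

If (2) fails, there are $G,G'$ with the same mixture law and a measurable set $A$ such that

$$v=\int g(\omega)P_\omega(A)\,dG\ \ne\ v'=\int g(\omega)P_\omega(A)\,dG'.$$

Take $S(y)=\{i:y_i\in A\}$ and $\delta_0=|v-v'|/3$. Draw the parameters independently from $G$, or independently from $G'$. By the law of large numbers, $\theta_{S(Y)}/m$ converges in probability to $v$ or $v'$, respectively.

The law of any estimator $\hat\tau$ is the same in the two experiments. The events

$$\{|\hat\tau/m-v|<|v-v'|/2\}\qquad\text{and}\qquad\{|\hat\tau/m-v'|<|v-v'|/2\}$$

are disjoint, so one of them has probability at most $1/2$. In the corresponding experiment, noncoverage is at least $1/2-o(1)$, uniformly over estimators. The supremum over fixed parameters is at least this average, which proves (b). $\square$

## F. Proof of Corollary 5.3

Suppose that the model is identified and $\log M_m=o(\sqrt m)$. By Theorem 5.1, there is an increasing sequence $m_k$ such that $\alpha^*(m,M_m,1/k)\le\alpha$ for all $k\ge2$ and $m\ge m_k$. Take $\delta_m=1/k$ for $m_k\le m<m_{k+1}$.

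Conversely, identification is necessary by Theorem 5.2(b). Suppose that it holds, that $\delta_m\to0$, and that $\log M_m\ge\beta\sqrt m$ along a subsequence for some $\beta>0$.

Fix $\epsilon\in(0,1)$ and let $m'=\lfloor\epsilon m\rfloor$. A family on the first $m'$ tests is also a family on all $m$ tests. A procedure for the larger problem gives one for the smaller, by simulating the remaining tests at a fixed parameter. Thus

$$\alpha^*(m,M_m,\delta_m)\ge\alpha^*(m',M_m,\delta_mm/m').$$

Eventually $\delta_mm/m'\le\delta_0$. Along the subsequence, Theorem 5.2(a) bounds the right side below by

$$2\Phi\left(\frac{\beta}{10\sqrt{V\epsilon}}\right)-1-o(1).$$

This exceeds $\alpha$ when $\epsilon$ is small enough. $\square$

## G. Proof of Proposition 5.4

Let $\Omega=\mathbb Z_3$, let $P_\omega$ be uniform on $\{\omega,\omega+1\}$, and let $g(\omega)=\mathbf 1\{\omega=0\}$. The three laws are linearly independent, so (2) holds.

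Draw $N=\lceil(3/2)^m\rceil$ independent uniform words in $\Omega^m$, and choose one uniformly as the true parameter. Call a word *compatible* if it gives $Y$ positive probability. Each false word is independently compatible with probability $(2/3)^m$. Hence there are exactly two compatible indices $j<k$ with probability tending to $1/e$. On this event select

$$S=\{i:x_i^j=0,\ x_i^k\ne0\},$$

and otherwise select the empty set.

Conditional on this event, the coordinate pairs $(x_i^j,x_i^k)$ are independent, and each coordinate belongs to $S$ with probability $1/6$. Thus $|S|/m\to1/6$ in probability.

Given the codebook and $Y$, the two compatible words are equally likely to be true. They give $\theta_S=|S|$ and $\theta_S=0$, respectively. When $|S|>2\delta m$, every estimator therefore fails with conditional probability at least $1/2$. For $\delta<1/12$, the average noncoverage is at least $1/(2e)-o(1)$, whichever procedure is assigned to each codebook. Some codebook must then have minimax noncoverage at least this large. $\square$
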